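# From Recovery to Relapse: Sharp Bounds on the Total Forgetting of a Learned Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A task that recovers from forgetting may be forgotten again. For exact-fit linear regression with a shared solution, Xu and Ma showed that an i.i.d. stream of other tasks can restore a learned task, and they bounded the time this takes. We ask how much performance is lost along the way, counting every increase of the task's expected loss. For every task, we determine the worst case over task distributions up to a universal additive constant. It is an explicit harmonic sum of the eigenvalues of the loss matrix, equal to $\frac1{2\pi}\log\min\{r,d-r\}+O(1)$ for an isotropic task of rank $r$ in dimension $d$. In unrestricted dimension, the supremum of the normalized loss is $9/16$, and the largest number of relapses of size $\varepsilon$ is asymptotic to $\frac1{\pi\varepsilon}\log\frac1\varepsilon$. When the task is replayed with probability $p$, the worst-case total is $(\frac1\pi+o(1))\log\log\frac1p$.

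## 1 Introduction

Learning new tasks can damage an old task, and it can also repair it. Xu and Ma (2026) study both effects in overparameterized linear regression. They fit a prescribed task $\tau$, continue with i.i.d. tasks from a distribution $\Pi$, and follow the expected loss $G_m$ of $\tau$ after $m$ further updates. This curve starts at zero, and it returns to zero whenever $\Pi$ covers the directions of $\tau$. Their explicit family has a single peak, although their definition of recovery time allows the loss to rise again. We ask how often, and by how much, it can do so.

Our main object is the *total forgetting*
$$
\mathcal T(G):=\sum_{m\ge0}(G_{m+1}-G_m)_+ .
$$
For a curve with one peak, this is the height of the peak. In general, it is the amount of loss that later learning must undo to restore the task. Recovery time can be made arbitrarily long by making informative tasks rare. Total forgetting does not charge for waiting, so one can ask for its worst case over all distributions.

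The difficulty is that the error contracts in the Euclidean norm, while the old task measures it through a matrix $C$ that need not commute with the updates. Removing one error component can destroy a cancellation inside the old task's residual, and removing the next can restore it. Randomness in the updates also moves error into new directions, where the same process can restart. Existing spectral arguments bound the normalized total by the square root of the task rank. The correct order is logarithmic.

**Our Contributions.** Normalize the loss matrix and the error left after fitting $\tau$.

1. **The worst case for every task.** Up to a universal additive constant, the supremum of $\mathcal T(G)$ is
$$
\frac1{2\pi}\sum_{1\le j<d/2}\frac{\lambda_j-\lambda_{d-j}}{j},
$$
where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $C$.
2. **Height and number of relapses.** We find the sharp bound $9/16$ on the expected loss and the exact asymptotics of the number of relapses of a given size.
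3. **The effect of coverage.** Coverage or replay at level $p$ limits total forgetting to $\frac1\pi\log\log(e/p)+O(1)$, with a sharp leading constant. For a task drawn from $\Pi$ itself, the worst case has order $\log\log d$.

## 2 Setup

A task is a pair $(X,y)$ with $X\in\mathbb R^{n\times d}$, $\operatorname{rank}X<d$, and $y=Xw^\star$ for a shared target $w^\star$. Its loss at $w$ is $e^\top Ce$, where $e=w-w^\star$ and $C=X^\top X/n$. Moving to the nearest exact solution replaces $e$ by $Pe$, where $P=I-X^+X$.

We use the protocol of Xu and Ma (2026, Section 5). Starting from zero, the learner fits $T\ge0$ independent tasks from $\Pi$, then a prescribed task $\tau$, then further independent tasks from $\Pi$. From now on, $C$ is the loss matrix of $\tau$ and $P$ is the projector of a task drawn from $\Pi$. Put
$$
S(A)=\mathbb E[PAP],\qquad M=\mathbb EP,\qquad H=I-M .
$$
If $e_m$ is the error $m$ updates after fitting $\tau$, then
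$$
A_m:=\mathbb E[e_me_m^\top]=S^m(A_0),\qquad G_m:=\langle C,A_m\rangle,\qquad E_m:=\operatorname{tr}A_m,
$$
and $CA_0=0$. Here $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms. The letter $c$ denotes universal constants, which may change between occurrences.

All problems are *normalized*: $\|C\|\le1$ and $E_0\le1$. In general, losses scale by $\|C\|E_0\le\|C\|\,\|w^\star\|^2$.

The number of *$\varepsilon$-relapses*, $\mathcal N_\varepsilon(G)$, is the largest $N$ for which there are times $a_1<b_1<a_2<\dots<b_N<a_{N+1}$ with
$$
G_{b_i}\ge\max\{G_{a_i},G_{a_{i+1}}\}+\varepsilon\qquad(1\le i\le N).
$$

## 3 Total Forgetting of a Prescribed Task

We first state the worst case for a given task and then identify the mechanism behind it. For $C$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d=0$, define
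$$
\Lambda(C):=\frac1{2\pi}\sum_{1\le j<d/2}\frac{\lambda_j-\lambda_{d-j}}{j}.
$$

**Theorem 3.1 (Worst-case total forgetting).** *For every $d\ge2$ and every singular $d\times d$ matrix $0\preceq C\preceq I$,*
$$
\Lambda(C)\le\sup\mathcal T(G)\le\Lambda(C)+c,
$$
*where the supremum is over all normalized problems with prescribed loss matrix $C$. The lower bound already holds for distributions supported on $d$ mutually orthogonal single-input tasks.*

**Proof sketch.** For the lower bound, give the $d$ coordinate tasks widely separated probabilities, so that they erase the error one coordinate at a time. In a suitable basis, the old task's loss alternately rises and falls, and the rises sum to at least $\Lambda(C)$. For the upper bound, write $C$ as a positive combination of spectral projectors and apply Proposition 3.2 to each projector or its complement. Appendix B.2 contains the proof.

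If $C$ is a projector of rank $r$, the worst case is $\frac1{2\pi}\log\min\{r,d-r\}+O(1)$. If the eigenvalues decay as a fixed power of $j$, it is bounded in every dimension. The background tasks in the lower bound commute, so they never cause forgetting of one another. They can nevertheless make an outside task deteriorate repeatedly.

To explain the upper bound, suppose that $A_0=vv^\top$ with $\|v\|=1$. The loss of the mean error is the *mean curve*
$$
g_v(m):=(M^mv)^\top C(M^mv).
$$
Call $(2^{-a-1},2^{-a}]$ *band $a$* for $a=0,1,\dots$, and call $\{0\}$ band $\infty$. Let $v_a$ be the component of $v$ on the eigenvalues of $H$ in band $a$, and put $\omega_a=\|v_a\|^2$. These weights describe how the error is distributed over time scales. Terms with zero weight are omitted from all sums.

**Proposition 3.2 (Mean curve and fluctuations).** *Let $0\preceq C\preceq I$ have trace at most an integer $r\ge1$. Let $v$ be any unit vector and $G_m=\langle C,S^m(vv^\top)\rangle$.*

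*(i) The mean curve satisfies*
$$
\mathcal T(g_v)\le\frac1{2\pi}\sum_{a}\omega_a\log\min\{r,1/\omega_a\}+c .
$$

*(ii) There are numbers $\gamma_a\ge0$ with $\sum_a\gamma_a^2\le cr$ such that*
$$
\mathcal T(G-g_v)\le c\sum_a\omega_a\log\log(16+\gamma_a).
$$

**Proof sketch.** Up to bounded terms, a sum of increments of $g_v$ pairs $C$ with a compression of the integral operator with kernel $\mathrm i\operatorname{sgn}(x-y)$. The eigenvalues $2/((2j-1)\pi)$ of this operator give (i).

For (ii), we show that error in band $a$ of $H$ creates fluctuations mainly in nearby bands of the operator $I-S$. Their contribution is close to a curve with few monotone pieces, and a curve of this kind has small total increase. See Appendix B.1.

The mean curve therefore contributes at most $1/(2\pi)$ times the entropy of the weights $\omega_a$, up to a constant. Fluctuations matter only at scales where $\gamma_a$ is large. There are few such scales, and concentrating the error on them lowers the entropy by enough to pay for the fluctuations. This trade-off produces the additive constant in Theorem 3.1.

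## 4 Height and Number of Relapses

We now allow the dimension and the prescribed task to vary. An adversarial task order can bring the normalized loss arbitrarily close to one (Evron et al., 2022). Independent sampling has a lower ceiling.

**Theorem 4.1 (Peak forgetting).** *Every normalized problem satisfies $G_m\le9/16$ for all $m$. The constant is optimal, even for single-input background tasks. Moreover, for all times $m_0<m_1<\cdots$,*
$$
\sum_i\left(\sqrt{G_{m_{i+1}}}-\sqrt{G_{m_i}}\right)^2\le3. \tag{1}
$$

**Proof sketch.** Put $\mu=v^\top M^mv$. Two estimates of Bene Watts and Bostanci (2024) for random measurements show that $E_m\le(1+\mu)/2$ and that squared error at least $\mu^2$ remains along $v$. The old task does not see this direction, so $G_m\le(1+\mu)/2-\mu^2\le9/16$. For sharpness, we use tasks that share one direction and each have a private direction. See Appendix C.1.

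**Theorem 4.2 (Number of relapses).** *As $\varepsilon\to0$,*
$$
\sup\mathcal N_\varepsilon(G)=\left(\frac1\pi+o(1)\right)\frac1\varepsilon\log\frac1\varepsilon,
$$
*where the supremum is over all normalized problems in all dimensions.*

**Proof sketch.** Any $N$ disjoint increases of a mean curve sum to at most $\frac1{2\pi}\log N+O(1)$. The curve $G$ is a superposition of delayed mean curves of total weight at most two, which gives the upper bound. To match it, we arrange that erasing the error in one block of coordinates deposits half of its squared norm in the next block. The oscillation then repeats with weights $1,\frac12,\frac14,\dots$. See Appendix C.2.

Inequality (1) shows which relapses produce the logarithm. Peaks at which the loss has at least quadrupled since the preceding trough have heights summing to at most $12$. Unbounded total forgetting thus comes from many partial recoveries, each of which is undone.

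## 5 Coverage, Replay, and Sampled Tasks

Xu and Ma (2026, Section 5) show that recovery time can scale inversely with coverage. Total forgetting depends on coverage much more weakly.

**Theorem 5.1 (Total forgetting under coverage).** *If $H\succeq pC$ for some $0<p\le1$, then*
$$
\mathcal T(G)\le\frac1\pi\log\log\frac ep+c .
$$
*This applies whenever $\Pi$ draws $\tau$ with probability at least $p$. As $p\to0$, there are normalized problems with such replay for which*
$$
\mathcal T(G)\ge\left(\frac1\pi-o(1)\right)\log\log\frac1p .
$$

**Proof sketch.** After $1/p$ updates, every mean curve has bounded remaining variation. Only $O(\log(e/p))$ dyadic time scales precede this point, which bounds the entropy. Conversely, the construction for Theorem 4.2 can be completed before the first replay is likely to occur. See Appendix D.1.

A task drawn from $\Pi$ receives some coverage automatically. Let $L^\Pi(t,m)$ be the expected loss of the $t$-th sampled task after $m$ further updates.

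**Corollary 5.2 (Tasks drawn from the distribution).** *Suppose that $\|w^\star\|\le1$ and that all loss matrices have norm at most one. For every $\Pi$ and $t$,*
$$
\mathcal T\big(L^\Pi(t,\cdot)\big)\le\frac1\pi\log\log(ed)+c .
$$
*The order $\log\log d$ is attained, already for $t=1$.*

**Proof sketch.** The reciprocal coverage of a sampled task has expectation at most $d+1$, so Theorem 5.1 and Jensen's inequality give the bound. For sharpness, the distribution contains many rarely drawn copies of the oscillating task. See Appendix D.2.

**Implications for continual learning.** In this model, an improvement on an old task need not persist, even when the stream is stationary. The cumulative reversal is nevertheless small. Its worst case grows as $\log d$ for an outside task and as $\log\log d$ for a task from the stream, and any fixed replay probability removes the dependence on dimension.

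The upper bounds in Theorems 3.1, 4.1, 4.2, and 5.1 use only that the update matrices are i.i.d., symmetric, and satisfy $0\preceq P\preceq I$. They therefore also cover SGD on jointly realizable $\beta$-smooth least-squares tasks with a constant step size at most $1/\beta$.

All our statements concern the expected loss, and the extremal distributions for total forgetting use widely separated probabilities. We have not optimized the additive constants or determined the leading constant in Corollary 5.2.

## 6 Related Work

Toneva et al. (2019) count repeated forgetting events for individual examples during network training. De Lange et al. (2023) document drops in performance followed by recovery after task switches.

For realizable linear regression, Evron et al. (2022) analyze forgetting under adversarial, cyclic, and random orders. Later work improves the rates under random sampling (Evron et al., 2025; Attia et al., 2025; Dereziński and Dong, 2026). The optimal $O(1/k)$ rate is now known; see Schliserman and Koren (2026) and the references there. These results control an average over tasks at a given time. Xu and Ma (2026) introduce the prescribed-task protocol used here. Their spectral expansion and Cauchy–Schwarz give $\mathcal T(G)\le\|C\|_F\le\sqrt{\operatorname{rank}C}$, which Theorem 3.1 replaces by a two-sided logarithmic estimate.

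The mean error follows gradient descent on a quadratic with Hessian $H$. Gupta et al. (2021) show that such paths have worst-case length $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$, where $\kappa$ is the condition number. This bounds the variation of the mean curve by the same order. Our bounds have logarithmic dependence on dimension and doubly logarithmic dependence on coverage, and they include the fluctuations. Separated time scales are also known to produce several descents of a test loss (Heckel and Yilmaz, 2021; Bodin and Macris, 2022).

Random products of projectors describe sequences of quantum measurements as well. Bene Watts and Bostanci (2024) bound the resulting disturbance by the square root of the acceptance probability. The inequalities in Theorem 4.1 are short consequences of their estimates, and we show that $9/16$ cannot be improved. The harmonic weights in $\Lambda$ come from the classical theory of triangular truncation and the Matsaev ideal (Gohberg and Krein, 1970; Kwapień and Pełczyński, 1970).

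---

## Contribution and Relation to Mathematical Tools

Several ingredients are known. The split of $S$ into a mean update and a fluctuation term appears in Xu and Ma (2026, Appendix D.6). Inequality (3) below is the comparison of random and blended measurements in Bene Watts and Bostanci (2024, Section 3.3). Bounding a triangular truncation through the spectrum of the sign kernel is an idea from Gohberg and Krein (1970). Our constructions use separated time scales, as in Gupta et al. (2021), and fresh auxiliary factors, as in repeated-interaction models (Attal and Pautrat, 2006).

The steps added here are the entropy bound for increases of the loss, the localization of fluctuations in the spectrum of $S$, the trade-off between the two, and the extremal task distributions. We include proofs of the borrowed estimates in the form we need.

**Guide to the appendix.** Appendix A contains the general lemmas and constructions. Appendices B, C, and D prove the results of Sections 3, 4, and 5.

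## A Preliminaries

Throughout, $0\preceq C\preceq I$. Sections A.1–A.3 do not require $CA_0=0$. For a real sequence $u$, let
$$
\operatorname{TV}(u)=\sum_m|u_{m+1}-u_m|,\qquad
\mathcal T_N(u)=\sup_{a_1\le b_1\le\dots\le a_N\le b_N}\sum_{i=1}^N(u_{b_i}-u_{a_i}),
$$
and put $\mathcal T_\infty=\mathcal T$. These functionals are subadditive and positively homogeneous. Since $G$ is linear in $A_0$, upper bounds on them need only be proved for $A_0=vv^\top$ with $\|v\|=1$.

### A.1 Mean updates and fluctuations

Let $\Xi=P-M$, $\mathcal M(A)=MAM$, and $\mathcal V(A)=\mathbb E[\Xi A\Xi]$. Then $S=\mathcal M+\mathcal V$, and telescoping gives
$$
S^m-\mathcal M^m=\sum_{j<m}\mathcal M^{m-1-j}\mathcal VS^j=\sum_{j<m}S^{m-1-j}\mathcal V\mathcal M^j. \tag{2}
$$

**Lemma A.1.** *The following hold.*

*(i) On symmetric matrices, $S$ is self-adjoint with spectrum in $[0,1]$, and $\operatorname{tr}(B^2H)\le\langle B,(I-S)B\rangle$.*

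*(ii) $\mathbb E\,\Xi^2\preceq H$.*

*(iii) For $A\succeq0$, the matrices $N_j=\mathcal VS^j(A)$ are positive semidefinite and satisfy $\sum_{j<m}\operatorname{tr}N_j\le\operatorname{tr}A-\operatorname{tr}S^m(A)$. Consequently,*
$$
2\operatorname{tr}S^m(A)\le\operatorname{tr}A+\operatorname{tr}(M^{2m}A). \tag{3}
$$

*Proof.* Self-adjointness follows from cyclicity of the trace. Taking expectations in $0\le\operatorname{tr}(BPBP)\le\operatorname{tr}(BPB)$ gives the rest of (i). For (ii), $\mathbb E\,\Xi^2\preceq M-M^2\preceq H$. Hence, for $A\succeq0$,
$$
\operatorname{tr}\mathcal V(A)\le\operatorname{tr}(HA)\le\operatorname{tr}A-\operatorname{tr}S(A).
$$
Apply this to $S^j(A)$ and sum over $j$. Finally, take traces in the first identity of (2). Since $\mathcal M$ does not increase the trace of a positive semidefinite matrix, (3) follows. ∎

### A.2 An entropy bound for the mean curve

Fix a unit vector $v$ and an integer $n\ge1$. Put $D_t=M^tH$ for $0\le t<n$ and $D_n=M^n$. These matrices are positive semidefinite and sum to $I$.

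**Lemma A.2.** *Let $r\ge\max\{1,\operatorname{tr}C\}$ be an integer and let $\mathcal I\subseteq\{0,\dots,n-1\}$. Partition $\{0,\dots,n\}$ into consecutive blocks $J_k$, and put $\nu_k=\sum_{t\in J_k}v^\top D_tv$. Suppose that every block meeting both $\mathcal I$ and its complement omits $n$ and satisfies $\sum_{t\in J_k}1/(t+1)\le1$. Then*
$$
\sum_{t\in\mathcal I}\big(g_v(t+1)-g_v(t)\big)\le\frac1{2\pi}\sum_k\nu_k\log\min\{r,1/\nu_k\}+4 .
$$

*Proof.* **Step 1: isolate the antisymmetric part.** Put $u_t=D_tv$. For complex scalars $\alpha_t$,
$$
\Big\|\sum_t\alpha_tu_t\Big\|^2\le\sum_t|\alpha_t|^2\,v^\top D_tv. \tag{4}
$$
Indeed, for a unit vector $y$ we have $|y^*D_tv|^2\le(y^*D_ty)(v^\top D_tv)$ and $\sum_ty^*D_ty=1$, so (4) follows from Cauchy–Schwarz.

Since $M^tv=\sum_{s\ge t}u_s$, for $t<n$ we have
$$
g_v(t+1)-g_v(t)=-u_t^\top Cv+\sum_s\operatorname{sgn}(t-s)\,u_t^\top Cu_s .
$$
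Sum over $t\in\mathcal I$. By (4), the first term contributes at most $1$. The pairs with $s\in\mathcal I$ cancel by antisymmetry.

For $t<n$ we have $\|D_t\|\le1/(t+1)$, so $\|u_t\|^2\le v^\top D_tv/(t+1)$. The remaining pairs within a block $J_k$ therefore contribute at most $(\sum_{t\in J_k}\|u_t\|)^2\le\nu_k$. Their total over all blocks is at most $1$. It remains to bound
$$
\Sigma=\sum_{k,l}\operatorname{sgn}(k-l)\,y_k^\top Cy_l',\qquad
y_k=\sum_{t\in J_k\cap\mathcal I}u_t,\qquad y_k'=\sum_{t\in J_k\setminus\mathcal I}u_t .
$$

**Step 2: pass to the sign kernel.** Blocks with $\nu_k=0$ contribute nothing and can be discarded. Split $[0,1]$ into consecutive intervals $\Delta_k$ of lengths $\nu_k$. Put $z_k=y_k+\mathrm iy_k'$, and define $U:L^2[0,1]\to\mathbb C^d$ by
$$
Uf=\sum_k\Big(\frac1{\nu_k}\int_{\Delta_k}f\Big)z_k .
$$
By (4),
$$
\|Uf\|^2\le\sum_k\nu_k\Big|\frac1{\nu_k}\int_{\Delta_k}f\Big|^2\le\|f\|^2. \tag{5}
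$$
Let $\mathcal K$ be the integral operator with kernel $\mathrm i\operatorname{sgn}(x-y)$. Then $U\mathcal KU^*=\sum_{k,l}\mathrm i\operatorname{sgn}(l-k)z_lz_k^*$. Expanding in real and imaginary parts gives $\operatorname{tr}(CU\mathcal KU^*)=2\Sigma$.

The functions $\psi_j(x)=e^{\mathrm i(2j-1)\pi x}$, $j\in\mathbb Z$, form an orthonormal basis. Direct integration gives $\mathcal K\psi_j=\frac2{(2j-1)\pi}\psi_j$. Hence
$$
\Sigma=\frac1\pi\sum_{j\in\mathbb Z}\frac{q_j}{2j-1},\qquad q_j=(U\psi_j)^*C(U\psi_j)\ge0,\qquad\sum_jq_j\le r .
$$

**Step 3: sum over frequencies.** Terms with $j\le0$ are nonpositive, and terms with $j>r$ contribute at most $1$. For $j\ge1$, (5) gives $q_j\le\sum_k\nu_k\min\{1,(j\nu_k)^{-2}\}$. For $x\ge1$ and $0<\nu\le1$,
$$
\sum_{1\le j\le x}\frac1{2j-1}\le1+\frac12\log x,\qquad\sum_{j>1/\nu}\frac1{(2j-1)j^2\nu^2}\le\frac32 .
$$
The terms with $1\le j\le r$ thus contribute at most $\frac1{2\pi}\sum_k\nu_k\log\min\{r,1/\nu_k\}+1$. ∎

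For $n=2^K-1$, the *dyadic partition* consists of $J_k=\{t:2^k\le t+1<2^{k+1}\}$ for $0\le k<K$, together with $J_K=\{n\}$. It satisfies the hypothesis of the lemma for every $\mathcal I$.

### A.3 From mean curves to the full dynamics

A *delay* of a sequence is obtained by inserting zeros at its beginning. This increases $\mathcal T_N$ by at most the absolute value of the original first term.

**Lemma A.3.** *Let $1\le N\le\infty$ and $A\succeq0$. If $\mathcal T_N(g_v)\le\kappa$ for every unit vector $v$, then the sequence $\langle C,S^m(A)\rangle$ has $\mathcal T_N$ at most $(2\kappa+1)\operatorname{tr}A$. In particular, for finite $N$,*
$$
\mathcal T_N\big(\langle C,S^m(A)\rangle\big)\le\Big(\frac1\pi\log(2N+1)+9\Big)\operatorname{tr}A. \tag{6}
$$
*For symmetric $Y$, every delay of $\langle C,S^m(Y)\rangle$ has $\mathcal T_N$ at most $c\log(N+1)\|Y\|_1$.*

*Proof.* Diagonalize $A$ and each $N_j$ in the first identity of (2). This expresses the sequence as a positive combination of mean curves of total weight $\operatorname{tr}A$ and delayed mean curves of total weight $\sum_j\operatorname{tr}N_j\le\operatorname{tr}A$. The first claim follows.

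For (6), apply Lemma A.2 with $r=d$ and $\mathcal I=\bigcup_i[a_i,b_i)$, using these intervals and the complementary intervals as blocks. There are at most $2N+1$ blocks, so we may take $\kappa=\frac1{2\pi}\log(2N+1)+4$.

For the last claim, split $Y=Y_+-Y_-$ into its positive and negative parts and write
$$
-\langle C,S^m(Y_-)\rangle=\langle I-C,S^m(Y_-)\rangle-\operatorname{tr}S^m(Y_-).
$$
Apply (6) to $(C,Y_+)$ and $(I-C,Y_-)$. The remaining term is monotone and changes by at most $\operatorname{tr}Y_-$. ∎

### A.4 Realizing a sequence of erasures

Let $f_1,\dots,f_n$ be the standard basis of $\mathbb R^n$, with $n\ge2$, and put $F_i=I-f_if_i^\top$. For each $i$, let $z_i$ be either zero or a unit vector in $\operatorname{span}(f_{i+1},\dots,f_n)$. Given a unit vector $v$, define
$$
B_0=vv^\top,\qquad B_i=F_iB_{i-1}F_i+\tfrac12(f_i^\top B_{i-1}f_i)\,z_iz_i^\top .
$$
Step $i$ erases coordinate $i$ and, if $z_i\ne0$, deposits half of the erased squared error along $z_i$. The range of $B_i$ lies in $\operatorname{span}(f_{i+1},\dots,f_n)$.

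**Lemma A.4.** *Let $0\preceq C_0\preceq I$ satisfy $C_0v=0$, and let $0<\eta<1$. There are a normalized problem with finitely supported $\Pi$ and times $0=m_0<\dots<m_n\le(cn/\eta)^{4n}$ such that*
$$
|G_{m_i}-\langle C_0,B_i\rangle|\le\eta\qquad(0\le i\le n).
$$
*If every $z_i$ is zero, the problem has dimension $n$, prescribed loss matrix $C_0$, and background inputs $f_1,\dots,f_n$. The estimates remain valid if each update is skipped independently with probability $1/2$.*

*Proof.* **Step 1: separate the time scales.** Let $q\ge8$ be an integer and $h=1/q$. If $z_i=0$, put $\Psi_i(A)=F_iAF_i$. Otherwise put
$$
\Psi_i(A)=W_iAW_i+h(1-h)(f_i^\top Af_i)z_iz_i^\top,\qquad W_i=I-hf_if_i^\top .
$$
These maps preserve positive semidefiniteness and do not increase the trace of such matrices. They are therefore trace-norm contractions on symmetric matrices. When $z_i\ne0$,
$$
\Psi_i^k(A)=W_i^kAW_i^k+\frac{1-h}{2-h}\big(1-(1-h)^{2k}\big)(f_i^\top Af_i)z_iz_i^\top .
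$$
In both cases, $\|\Psi_i^k(B_{i-1})-B_i\|_1\le c/q$ for $k\ge q^2$.

Draw the maps independently, choosing $\Psi_i$ with probability proportional to $q^{-4(i-1)}$. Let phase $i$ consist of $m_i-m_{i-1}=q^{4i-1}$ steps. With or without skipping, the expected number of applications of $\Psi_i$ in this phase is at least $q^3/4$. The probability of drawing any later map is at most $2/q$. By Chebyshev's inequality, with probability at least $1-c/q$ the phase applies $\Psi_i$ at least $q^2$ times and applies no later map.

Earlier maps fix every matrix $\Psi_i^k(B_{i-1})$. The expected map of the phase therefore sends $B_{i-1}$ to within $c/q$ of $B_i$. By contraction, these errors add over phases. Taking $q$ of order $n/\eta$ makes their sum at most $\eta/2$, and $m_n\le q^{4n}$.

**Step 2: implement the maps by tasks.** If all $z_i$ vanish, the maps are already coordinate projections. Take $T=0$ and $w^\star=-v$.

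Otherwise work in $\mathbb R^n\otimes(\mathbb R^2)^{\otimes D}$, and let $o_0,o_1$ be the standard basis of $\mathbb R^2$. Take $C=C_0\otimes I$, $T=0$, and $w^\star=-v\otimes o_0^{\otimes D}$. Fitting $\tau$ leaves the initial error unchanged.

A task consists of a type $i$, drawn as in Step 1, and an independent uniform index $l\in\{1,\dots,D\}$. If $z_i=0$, its projector is $F_i\otimes I$. Otherwise its projector acts on $\mathbb R^n$ and the $l$-th auxiliary factor by removing the unit vector
$$
\sqrt h\,f_i\otimes o_0+\sqrt{1-h}\,z_i\otimes o_1,
$$
and acts as the identity on the other factors. It sends $x\otimes o_0$ to
$$
W_ix\otimes o_0-\sqrt{h(1-h)}\,(f_i^\top x)\,z_i\otimes o_1 .
$$
As long as no index repeats, each update therefore applies $\Psi_i$ to the partial trace of $ee^\top$ over the auxiliary factors. The loss is the inner product of this partial trace with $C_0$. A repeat by time $m_n$ has probability at most $m_n^2/D$, and losses lie in $[0,1]$. Choose $D\ge2m_n^2/\eta$. ∎

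### A.5 An oscillating task and its cascade

In $\mathbb R^n$, let $v=n^{-1/2}(1,\dots,1)^\top$. Let $x_t$ be $v$ with its first $t$ coordinates set to zero, for $0\le t\le n$. With $\theta_j=j\pi/n$, the discrete cosine vectors
$$
\chi_j(s)=\sqrt{2/n}\,\cos\big(\theta_j(s-\tfrac12)\big),\qquad1\le j\le n-1,
$$
form an orthonormal basis of $v^\perp$. For $1\le j<n/2$, put $\xi_j^\pm=(\chi_j\pm\chi_{n-j})/\sqrt2$.

**Lemma A.5.** *For $1\le j<n/2$,*
$$
\sum_{t=1}^{n-1}(-1)^{t+1}(x_t^\top\xi_j^\pm)^2=\pm\frac1{2n\sin\theta_j}. \tag{7}
$$
*For even $n$, the corresponding sum for $\chi_{n/2}$ is nonnegative.*

*For odd $n$, let $C^{(n)}=\sum_{j<n/2}\xi_j^+\xi_j^{+\top}$ and $\phi_n(t)=x_t^\top C^{(n)}x_t$. Then $\phi_n(0)=\phi_n(n)=0$, and the increases of $\phi_n$ sum to at least $\frac1{2\pi}\log(n/2)$. If $0<\eta<1/2$ and $t-1,t\in[\eta n,(1-\eta)n]$, then*
$$
(-1)^{t+1}\big(\phi_n(t)-\phi_n(t-1)\big)\ge\frac{\log n-O_\eta(1)}{\pi n}. \tag{8}
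$$

*Proof.* Summing cosines gives
$$
x_t^\top\chi_j=-\frac{\sin(\theta_jt)}{\sqrt2\,n\sin(\theta_j/2)} .
$$
For $j=n/2$, this vanishes at even $t$, which proves the claim about $\chi_{n/2}$. Since $\sin(\theta_{n-j}t)=(-1)^{t+1}\sin(\theta_jt)$, we also obtain
$$
(x_t^\top\xi_j^\pm)^2=\frac{\sin^2(\theta_jt)}{n^2\sin^2\theta_j}\Big(1\pm(-1)^{t+1}\sin\theta_j\Big). \tag{9}
$$
Orthogonality of the discrete sine vectors gives $\sum_t\sin^2(\theta_jt)=n/2$ and $\sum_t(-1)^{t+1}\sin^2(\theta_jt)=0$. This proves (7).

For any sequence $\phi$ with $\phi(0)=\phi(n)=0$,
$$
\sum_{t\le n,\ t\text{ odd}}\big(\phi(t)-\phi(t-1)\big)=\sum_{t=1}^{n-1}(-1)^{t+1}\phi(t). \tag{10}
$$
Together with (7) and $\sin\theta_j\le\theta_j$, this bounds the sum of the increases of $\phi_n$.

For odd $n$, summing (9) over $j$ and both signs gives $\|x_t\|^2-(x_t^\top v)^2=t(n-t)/n^2$. Hence
$$
\phi_n(t)=\frac{t(n-t)}{2n^2}+(-1)^{t+1}\beta(t),
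$$
where
$$
\beta(t)=\frac1{n^2}\sum_{j<n/2}\frac{\sin^2(\theta_jt)}{\sin\theta_j}\ge\frac1{2\pi n}\sum_{j<n/2}\frac{1-\cos(2\pi jt/n)}j .
$$
By summation by parts, $\sum_j\cos(2\pi jt/n)/j=O_\eta(1)$ on the stated range. The first term of $\phi_n$ changes by at most $1/(2n)$ per step, and (8) follows. ∎

**The cascade.** Given odd integers $n_0,\dots,n_{K-1}\ge3$, work in $\bigoplus_k\mathbb R^{n_k}$, ordering the coordinates block by block. Let $C_0=\bigoplus_kC^{(n_k)}$, and let $v^{(k)}$ be the constant unit vector of block $k$. Start from $v^{(0)}$. For coordinates in block $k<K-1$ take $z_i=v^{(k+1)}$, and in the last block take $z_i=0$.

By induction, the matrix $B_i$ at the start of block $k$ is $2^{-k}v^{(k)}v^{(k)\top}$. Deposits do not affect the loss until their block begins, because $C_0v^{(k+1)}=0$. Thus
$$
\langle C_0,B_i\rangle=2^{-k}\phi_{n_k}(t)\qquad\text{after $t$ steps of block $k$}. \tag{11}
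$$

## B Total Forgetting

### B.1 Proof of Proposition 3.2

**Part (i).** Fix a finite set $\mathcal I$ of times. Use the dyadic partition, with $K$ large enough that $\mathcal I\subseteq\{0,\dots,2^K-2\}$ and $K\ge a$ for every finite $a$ with $\omega_a>0$. Since the matrices $D_t$ are functions of $H$, we have $\nu_k=\sum_a\omega_a\pi_{ak}$, where $(\pi_{ak})_k$ is the probability vector of block weights for $v_a/\|v_a\|$.

For $h$ in a finite band $a$,
$$
(1-h)^{2^k-1}-(1-h)^{2^{k+1}-1}\le\min\big\{2^{k-a},\,e^{-(2^k-1)2^{-a-1}}\big\}\le c\,2^{-|k-a|}.
$$
The exponential bound also applies to the last block. Hence $\pi_{ak}\le c2^{-|k-a|}$ for all $k$, and $(\pi_{ak})_k$ has entropy at most $c$. For $a=\infty$, it is a point mass.

The inequality $\nu_k\ge\omega_a\pi_{ak}$ now gives
$$
\begin{aligned}
\sum_k\nu_k\log\min\{r,1/\nu_k\}
&\le\sum_{a,k}\omega_a\pi_{ak}\Big(\log\min\{r,1/\omega_a\}+\log\frac1{\pi_{ak}}\Big)\\
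&\le\sum_a\omega_a\log\min\{r,1/\omega_a\}+c .
\end{aligned}
$$
Apply Lemma A.2 and take the supremum over $\mathcal I$.

**Part (ii).** Decompose $C=\sum_{k\le\infty}C_k$ orthogonally, where $C_k$ is its component on the eigenvalues of the operator $I-S$ in band $k$. Put
$$
\sigma_k=\|C_k\|_F,\qquad\gamma_a=\sum_{k<\infty}2^{-|k-a|/4}\sigma_k,\qquad\gamma_\infty=0 .
$$
Since $\sum_k\sigma_k^2=\|C\|_F^2\le r$, Young's convolution inequality gives $\sum_a\gamma_a^2\le cr$.

Expand $vv^\top$ as the sum over $a,b$ of $X_{ab}=\frac12(v_av_b^\top+v_bv_a^\top)$. We have $Mv_\infty=v_\infty$ and, by Lemma A.1(ii), $\Xi v_\infty=0$ almost surely. By (2), terms involving $v_\infty$ do not contribute to $G-g_v$.

Fix finite $a\le b$ and write
$$
X=X_{ab},\qquad h=2^{-a},\qquad\mu=2^{-(b-a)/2}\sqrt{\omega_a\omega_b},\qquad Y_j=\mathcal V\mathcal M^j(X).
$$
For symmetric $B$, define
$$
u^B_m:=\langle B,(S^m-\mathcal M^m)X\rangle=\sum_{j<m}\langle S^{m-1-j}B,Y_j\rangle. \tag{12}
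$$
We must bound $\mathcal T(u^C)$ and then sum over $a,b$.

**Step 1: estimate the source terms.** Let $y$ and $y'$ lie in the spectral subspaces of $H$ for bands $a$ and $b$. By Cauchy–Schwarz and Lemma A.1,
$$
\|\mathcal V(yy'^\top)\|_1\le\mathbb E\|\Xi y\|\|\Xi y'\|\le2^{-(a+b)/2}\|y\|\|y'\|
$$
and
$$
\begin{aligned}
|\langle B,\mathcal V(yy'^\top)\rangle|
&\le\big(\mathbb E\|B\Xi\|_F^2\big)^{1/2}\|y\|\big(\mathbb E\|\Xi y'\|^2\big)^{1/2}\\
&\le\langle B,(I-S)B\rangle^{1/2}\,2^{-b/2}\|y\|\|y'\| .
\end{aligned}
$$
Take $y=M^jv_a$ and $y'=M^jv_b$, so that $\|y\|\|y'\|\le(1-h/2)^j\sqrt{\omega_a\omega_b}$. To bound consecutive differences, use
$$
Myy'^\top M-yy'^\top=-(Hy)(My')^\top-y(Hy')^\top,
$$
in which each term gains a factor at most $h$. Summing over $j$ gives
$$
\sum_j\|Y_j\|_1\le2\mu,\qquad\|Y_0\|_1+\sum_j\|Y_{j+1}-Y_j\|_1\le5h\mu, \tag{13}
$$
$$
\sum_j|\langle B,Y_j\rangle|\le2\mu h^{-1/2}\langle B,(I-S)B\rangle^{1/2}. \tag{14}
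$$
By (12), (13), and the last claim of Lemma A.3,
$$
\mathcal T_N(u^C)\le c\mu\log(N+1). \tag{15}
$$

**Step 2: localize in the spectrum of $S$.** Since $SC_\infty=C_\infty$, (14) gives $u^{C_\infty}=0$. For $B=C_k$ with $k$ finite, we have $\sum_i\|S^iB\|_F\le2^{k+1}\sigma_k$. The increments of (12) have two expressions:
$$
\begin{aligned}
u^B_{m+1}-u^B_m
&=\langle B,Y_m\rangle-\sum_{j<m}\langle(I-S)S^{m-1-j}B,Y_j\rangle\\
&=\langle S^mB,Y_0\rangle+\sum_{j<m}\langle S^{m-1-j}B,Y_{j+1}-Y_j\rangle .
\end{aligned}
$$
Apply (14) to $B$ and to each $(I-S)S^iB$ in the first expression. This gives $\operatorname{TV}(u^B)\le6\mu2^{(a-k)/2}\sigma_k$. The second expression and (13) give $\operatorname{TV}(u^B)\le10\mu2^{k-a}\sigma_k$. Therefore
$$
\operatorname{TV}(u^{C_k})\le10\mu\,2^{-|k-a|/2}\sigma_k .
$$
Set
$$
L=(b-a)+\lceil4\log_2(2+\gamma_a)\rceil,\qquad C'=\sum_{|k-a|\le L}C_k .
$$
Then $\gamma_a\le2^{L/4}$, and so
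$$
\operatorname{TV}(u^C-u^{C'})\le10\mu2^{-L/4}\gamma_a\le10\mu. \tag{16}
$$

**Step 3: approximate by a curve with few monotone pieces.** We have $\|C'\|_F\le2^{L/4}\gamma_a\le2^{L/2}$ and $\|X\|_F\le2^{L/2}\mu$. Expanding in the eigenspaces of $S$ and of $\mathcal M$ gives
$$
u^{C'}_m=\sum_i\alpha_i\rho_i^m,\qquad\sum_i|\alpha_i|\le2\|C'\|_F\|X\|_F\le2^{L+1}\mu .
$$
Each $1-\rho_i$ lies in a band $k$ with $|k-a|\le L$. For the terms from $S$, this is the definition of $C'$. For the terms from $\mathcal M$, we have $\rho_i=(1-h_1)(1-h_2)$ with $h_1$ in band $a$ and $h_2$ in band $b$, so $1-\rho_i$ lies in band $a$ or $a-1$.

When $1-\rho$ lies in band $k$, put $\bar\rho=1-2^{-k}$, so that $0\le\rho-\bar\rho\le2^{-k-1}$. Truncate the binomial expansion
$$
(1-\rho)\rho^m=(1-\rho)\sum_{l=0}^m\binom ml\bar\rho^{\,m-l}(\rho-\bar\rho)^l
$$
after $l=L$. Since $\sum_{m\ge l}\binom ml\bar\rho^{\,m-l}=2^{k(l+1)}$, the error summed over $m$ is at most $\sum_{l>L}2^{-l}=2^{-L}$.

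Apply this truncation to every term in the increments of $u^{C'}$, and call the resulting sequence $\tilde\delta$. If $\delta$ is the increment sequence of $u^C$, then (16) yields
$$
\sum_m|\delta_m-\tilde\delta_m|\le12\mu .
$$

For $m>L$, the sequence $\tilde\delta_m$ is a sum of at most $2L+1$ distinct positive exponentials, each multiplied by a real polynomial of degree at most $L$. Such a function is either identically zero or has fewer than $(2L+1)(L+1)$ real zeros. This classical fact follows from repeated use of Rolle's theorem (Pólya and Szegő, 1976, Part V).

Thus $\mathcal I=\{m:\tilde\delta_m>0\}$ is a union of at most $N=(2L+2)(L+1)$ intervals. By (15), taking a limit if the last interval is infinite,
$$
\mathcal T(u^C)\le\sum_{m\in\mathcal I}\tilde\delta_m+12\mu\le\mathcal T_N(u^C)+24\mu\le c\mu\log L .
$$

**Step 4: sum over pairs of bands.** Put $\ell_a=\log\log(16+\gamma_a)\ge1$. Since $\gamma_a\le2^{(b-a)/4}\gamma_b$, we have $\log L\le c(1+b-a)\min\{\ell_a,\ell_b\}$. Hence
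$$
\mathcal T(G-g_v)\le c\sum_{a\le b<\infty}(1+b-a)2^{-(b-a)/2}(\omega_a\ell_a+\omega_b\ell_b)\le c\sum_a\omega_a\ell_a .\qquad∎
$$

### B.2 Proof of Theorem 3.1

**Upper bound.** Let $R$ be a projector of rank $r$, with $1\le r\le d-1$, and put $G^R_m=\langle R,S^m(vv^\top)\rangle$. For every constant $c$ there is a constant $c'$ such that
$$
c\log\log(16+\gamma)\le\frac1{2\pi}\log(1+\gamma^2)+c'\qquad(\gamma\ge0).
$$
Also $\min\{r,1/\omega\}(1+\gamma^2)\le r+\gamma^2/\omega$. Adding the two parts of Proposition 3.2 and applying Jensen's inequality gives
$$
\begin{aligned}
\mathcal T(G^R)&\le\frac1{2\pi}\sum_a\omega_a\log\Big(r+\frac{\gamma_a^2}{\omega_a}\Big)+c\\
&\le\frac1{2\pi}\log\Big(r+\sum_a\gamma_a^2\Big)+c
\le\frac1{2\pi}\log r+c .
\end{aligned}
$$

Next, $G^R_m=E_m-G^{I-R}_m$, and $E_m$ is nonincreasing. Hence $\mathcal T(G^R)$ is at most the total decrease of $G^{I-R}$, which is at most $\mathcal T(G^{I-R})+1$. Since
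$$
\Lambda(R)=\frac1{2\pi}\sum_{j\le\min\{r,d-r-1\}}\frac1j\ge\frac1{2\pi}\log\min\{r,d-r\},
$$
we obtain $\mathcal T(G^R)\le\Lambda(R)+c$.

Finally, write $C=\sum_{r=1}^{d-1}(\lambda_r-\lambda_{r+1})R_r$, where $R_r$ projects onto the first $r$ eigenvectors. The coefficients are nonnegative and sum to at most one, and $\Lambda$ is linear in the ordered eigenvalues. Subadditivity gives $\mathcal T(G)\le\Lambda(C)+c$.

**Lower bound.** Use Section A.5 with $n=d$. Choose orthonormal coordinates in which $C$ has eigenvalue $0$ on $v$, eigenvalue $\lambda_j$ on $\xi_j^+$, and eigenvalue $\lambda_{d-j}$ on $\xi_j^-$. For even $d$, assign $\lambda_{d/2}$ to $\chi_{d/2}$. By (7) and (10), the increases of $t\mapsto x_t^\top Cx_t$ sum to at least
$$
\sum_{1\le j<d/2}\frac{\lambda_j-\lambda_{d-j}}{2d\sin(j\pi/d)}\ge\Lambda(C).
$$
Lemma A.4 with all $z_i=0$ realizes this sequence to arbitrary accuracy, using only the $d$ coordinate tasks. ∎

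## C Height and Number of Relapses

### C.1 Proof of Theorem 4.1

**Upper bound.** Since $CA_0=0$, it suffices to treat $A_0=vv^\top$ with $\|v\|=1$ and $Cv=0$. Then $C\preceq I-vv^\top$. Put $\mu=v^\top M^mv=\mathbb E[v^\top e_m]$. Jensen's inequality, (3), and $M^{2m}\preceq M^m$ give
$$
G_m\le E_m-\mathbb E(v^\top e_m)^2\le\frac{1+\mu}2-\mu^2=\frac9{16}-\Big(\mu-\frac14\Big)^2 .
$$

**Sharpness.** We spread the two-dimensional family of Xu and Ma (2026, Theorem 5.2) over many directions. Let $f,f',z_1,\dots,z_D$ be an orthonormal basis, and set
$$
v=\frac{\sqrt3}2f+\frac12f',\qquad C=I-vv^\top,\qquad w^\star=-v,\qquad T=0 .
$$
For $0<h<1$, draw the inputs $\sqrt h\,f+\sqrt{1-h}\,z_l$ uniformly. If the first $m$ indices $l_1,\dots,l_m$ are distinct, then
$$
e_m=\frac12f'+\frac{\sqrt3}2\Big((1-h)^mf-\sqrt{h(1-h)}\sum_{j=1}^m(1-h)^{j-1}z_{l_j}\Big).
$$
Letting $D\to\infty$ and then $m\to\infty$, the expected loss tends to $\frac3{16}+\frac34\cdot\frac{1-h}{2-h}$. This tends to $9/16$ as $h\to0$.

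**Inequality (1).** For $a<b$, applying (3) to $A_a$ gives $\operatorname{tr}(M^{b-a}A_a)\ge2E_b-E_a$. By the triangle inequality for square-integrable random vectors,
$$
\big(\sqrt{G_b}-\sqrt{G_a}\big)^2\le\mathbb E\|e_b-e_a\|^2=E_a+E_b-2\operatorname{tr}(M^{b-a}A_a)\le3(E_a-E_b).
$$
Summing over consecutive pairs of times proves (1). ∎

### C.2 Proof of Theorem 4.2

**Upper bound.** If there are $N$ relapses of size $\varepsilon$, then (6) gives
$$
N\varepsilon\le\frac1\pi\log(2N+1)+9 .
$$
This first implies $N=O(\varepsilon^{-2})$. Substituting gives $N=O(\varepsilon^{-1}\log\varepsilon^{-1})$, and substituting again gives
$$
N\le\frac1{\pi\varepsilon}\Big(\log\frac1\varepsilon+\log\log\frac1\varepsilon+O(1)\Big).
$$

**Lower bound.** Fix $K$ and $0<\eta<1/2$. Use the cascade (11), with odd block sizes
$$
n_k\sim(1-\eta)\,2^{-k}\,\frac{\log(1/\varepsilon)}{\pi\varepsilon}\qquad(\varepsilon\to0).
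$$
By (8), on the range $[\eta n_k,(1-\eta)n_k]$ of block $k$, the sequence (11) alternately rises and falls by at least $(1-o(1))\varepsilon/(1-\eta)$. For small $\varepsilon$, this is strictly larger than $\varepsilon$. Block $k$ therefore contains $(\frac12-\eta)n_k-O(1)$ relapses.

The sequence is nonnegative and vanishes between blocks, so these counts add. Since the inequalities are strict, Lemma A.4 with sufficiently small error preserves them. The resulting problem has
$$
\mathcal N_\varepsilon(G)\ge\big((1-2\eta)(1-\eta)(1-2^{-K})-o(1)\big)\frac{\log(1/\varepsilon)}{\pi\varepsilon}.
$$
Let $\eta\to0$ and $K\to\infty$. ∎

## D Coverage, Replay, and Sampled Tasks

### D.1 Proof of Theorem 5.1

**Upper bound.** Let $v$ be any unit vector. Put $K=\lceil\log_2(1+1/p)\rceil$ and $n=2^K-1\ge1/p$. By Lemma A.2 with the dyadic partition, the increases of $g_v$ before time $n$ sum to at most $\frac1{2\pi}\log(K+1)+4$.

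Since $C^2\preceq C\preceq H/p$,
$$
\|CM^tv\|^2\le\frac{\|HM^{2t}\|}p\le\frac1{p(t+1)} .
$$
Also $\|M^tHv\|\le1/(t+1)$. Hence
$$
|g_v(t+1)-g_v(t)|\le\|M^tHv\|\big(\|CM^tv\|+\|CM^{t+1}v\|\big)\le2p^{-1/2}(t+1)^{-3/2}.
$$
These terms sum to at most $4$ over $t\ge n$. Thus $\mathcal T(g_v)\le\frac1{2\pi}\log(K+1)+8$, and Lemma A.3 gives
$$
\mathcal T(G)\le\frac1\pi\log(K+1)+17 .
$$
The bound follows from $K+1\le3\log(e/p)$. If $\tau$ is drawn with probability at least $p$, then $H\succeq p(I-P_\tau)\succeq pC$, where $P_\tau$ is its projector.

**Lower bound.** Fix $K$. Use the cascade with $K$ blocks of the same odd size
$$
n\sim\frac{\log(1/p)}{(\log\log(1/p))^2}.
$$
By Lemma A.5, the increases of (11) sum to at least $\frac1\pi(1-2^{-K})\log(n/2)$. Realize this sequence by Lemma A.4 with accuracy $1/(Kn)$. The final time $m^\ast$ satisfies
$$
\log m^\ast=O_K(n\log n)=o(\log(1/p)).
$$

Now replace each update by $\tau$ independently with probability $p$. Up to time $m^\ast$, this changes each expected loss by at most $pm^\ast$, which is at most $1/(Kn)$ for small $p$. There are $Kn$ increments, so
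$$
\mathcal T(G)\ge\frac1\pi(1-2^{-K})\log(n/2)-4 .
$$
Since $\log n\sim\log\log(1/p)$ and $K$ is arbitrary, the claim follows. ∎

### D.2 Proof of Corollary 5.2

**Upper bound.** Condition on the $t$-th task $\tau$. This gives a normalized prescribed-task problem with $T=t-1$; call its curve $G^\tau$. Put $Q=I-P_\tau$ and $s=\operatorname{tr}(H^+Q)$.

Since $\mathbb EQ=H$, the range of $Q$ lies in the range of $H$ almost surely. It follows that $C\preceq Q\preceq sH$ and $\mathbb Es=\operatorname{rank}H\le d$. Apply Theorem 5.1 with $p=1/(1+s)$. By Jensen's inequality,
$$
\mathcal T\big(L^\Pi(t,\cdot)\big)\le\mathbb E\,\mathcal T(G^\tau)\le\frac1\pi\log\log\big(e(1+d)\big)+c ,
$$
which is the stated bound after changing $c$.

**Lower bound.** Let $n$ be odd. Apply Lemma A.4 to $C^{(n)}$ and the constant unit vector, with all $z_i=0$ and accuracy $1/n$. This gives a law on coordinates and times $m_0<\dots<m_n$.

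Put $D=nm_n$ and work in $\mathbb Rf_0\oplus(\mathbb R^n)^{\oplus D}$, where $f_0$ is a unit vector. Take $w^\star=-f_0$. Let $v^{(l)}$ and $C^{(n,l)}$ be the copies of $v$ and $C^{(n)}$ in block $l$, and put $y_l=(f_0-v^{(l)})/\sqrt2$. The distribution has two equally likely parts.

- Draw $l$ uniformly and use the task $\tau_l$ with loss matrix $C^{(n,l)}+\frac1ny_ly_l^\top$. The two summands have orthogonal ranges.
- Draw a coordinate from the law above and fit it in all $D$ blocks. The loss matrix is $1/n$ times the projector onto these coordinates.

All loss matrices have norm at most one. If the first task is $\tau_l$, the error becomes $\frac12(f_0+v^{(l)})$. The tasks $\tau_{l'}$ with $l'\ne l$ leave block $l$ unchanged, and $\tau_l$ recurs within $m_n$ updates with probability at most $1/n$. Until it does, block $l$ follows the coordinate process with each update skipped with probability $1/2$. Therefore
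$$
L^\Pi(1,m_t)=\frac18\phi_n(t)+O(1/n)\qquad(0\le t\le n).
$$
Lemma A.5 gives $\mathcal T(L^\Pi(1,\cdot))\ge\frac1{16\pi}\log n-c$.

The dimension is $1+nD=e^{O(n\log n)}$. For a given large $d$, choose the largest odd $n$ for which the construction fits, and leave the remaining coordinates unused. Then
$$
\mathcal T\big(L^\Pi(1,\cdot)\big)\ge\Big(\frac1{16\pi}-o(1)\Big)\log\log d .\qquad∎
$$
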